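# Co-occurrence Windows and Ising Models: Hidden Messages and a Sharp Activity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A record of who was active during a day is the union of the records for shorter periods. I ask when an Ising model can be such a record, that is, the union of $k$ independent, identically distributed random sets for every $k$. Suppose that an individual with $d$ neighbors never has conditional odds of being active above $\frac43 2^{-d}$. I prove that, on any graph, the model is then such a union if and only if its couplings are nonnegative. It is exactly the set of people reached by a Poisson stream of messages among connected groups. The constant $4/3$ is optimal. The proof also gives Poisson representations of the Ising model on $\mathbb Z^n$ in a strong field, and a correlation inequality of every order.

## 1 Introduction

Communication data usually arrive as messages, and they become binary vectors only after someone chooses a time window. Horn [1] meets this choice in the Enron corpus. She marks the users who sent or received mail on each day, and merges each weekend into the preceding Friday. In a second project she models binary co-occurrences by a sparse Ising model, which she proposes to apply to the same corpus.

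Together, these steps raise a question. Merging windows takes the union of their active sets. If traffic is stationary, and independent over disjoint periods, then a daily vector is a union of arbitrarily many independent copies of something else. *Can a sparse Ising model be the law of such a vector?* When it can, the apparent mutual influence has a second exact explanation, in which nobody reacts to anybody and people simply appear on the same messages.

The answer has three parts:

- If activity is rare enough, every Ising model with nonnegative couplings comes from independent messages. The condition is local and does not involve the size of the network.
- The constant in this condition cannot be improved. Moreover, in any model that comes from messages, an individual with many mutually unconnected neighbors has exponentially small baseline activity.
- The co-occurrences follow an Ising model for at most one window length, unless the graph is a disjoint union of cliques.

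In section 2, I formalize windows and prove the third statement. In section 3, I discuss earlier work and prove the first. In section 4, I prove the second, and in section 5, I describe what remains open.

## 2 Social Networks in the Windowed Setting

Let $V$ be a finite set of individuals, and let $x\in\{-1,1\}^V$ have law

$$\mathbb P_\theta(x)\propto\exp\Big(\sum_r\theta_{rr}x_r+\sum_{r<s}\theta_{rs}x_rx_s\Big).$$

The graph $G$ joins $r$ and $s$ when $\theta_{rs}\ne0$, and $d_r$ is the degree of $r$. For an edge $e=rs$ and a vertex $r$, put

$$w_e=e^{4\theta_{rs}},\qquad v_e=w_e-1,\qquad z_r=\exp\Big(2\theta_{rr}-2\sum_{s\ne r}\theta_{rs}\Big).$$

The *active set* $Y=\{r:x_r=1\}$ then satisfies

$$\mathbb P(Y\subseteq T)=\frac{Z(T)}{Z(V)},\qquad Z(T)=\sum_{A\subseteq T}\ \prod_{r\in A}z_r\prod_{e\subseteq A}w_e. \tag{1}$$

The *activity* $z_r$ is the odds that $r$ is active when everyone else is silent. The largest conditional odds of $r$, over all states of the others, are

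$$q_r=z_r\prod_{e\ni r}\max(w_e,1).$$

The model is *ferromagnetic* if $w_e>1$ on every edge. I call it *divisible* if, for every $k$, the set $Y$ is distributed as a union of $k$ i.i.d. random sets.

In a *message stream*, each nonempty group $A$ exchanges messages according to an independent Poisson process of rate $\nu(A)\geq 0$. The set $Y_t$ of people who appear on a message in a window of length $t$ satisfies

$$\mathbb P(Y_t\subseteq T)=\exp\Big(-t\sum_{A\not\subseteq T}\nu(A)\Big). \tag{2}$$

Every function $f$ on subsets of $V$ has a unique expansion $f(T)=\sum_{A\subseteq T}\widehat f(A)$. Write $f\succeq0$ if all coefficients $\widehat f(A)$ are nonnegative, and $f\preceq g$ if $g-f\succeq0$. Since

$$\widehat{fg}(C)=\sum_{A\cup B=C}\widehat f(A)\widehat g(B),$$

the functions $f\succeq0$ are closed under products, as well as sums and limits. Let $\chi_r(T)=\mathbf 1\{r\in T\}$.

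The following criterion is classical [2], [3].

**Lemma 1 (Divisibility criterion)** *The following are equivalent: the model is divisible; $\log Z\succeq0$; and $Y$ is distributed as $Y_1$ for a message stream. The rates are then $\nu=\widehat{\log Z}$.*

**Proof:** The point probabilities of a $k$th root of $Y$ are the coefficients of $(Z/Z(V))^{1/k}$. Since $Z(\emptyset)=1$, divisibility gives $k(Z^{1/k}-1)\succeq0$, and $k\to\infty$ gives $\log Z\succeq0$. If $\log Z\succeq0$, then (1) and (2) agree at $t=1$ for the stated rates, and for no others. Finally, $Y_1$ is a union of $k$ independent copies of $Y_{1/k}$. ■

For an edge $e=rs$,

$$\widehat{\log Z}(\{r,s\})=\log\Big(1+\frac{v_ez_rz_s}{(1+z_r)(1+z_s)}\Big). \tag{3}$$

Hence every divisible model is ferromagnetic.

Multiplying the window length by $t$ raises (1) to the power $t$. This almost always leaves the Ising family. The next statement is a discrete relative of a result on max-stable laws [4].

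**Proposition 1 (Changing the window)** *Let $t>0$ with $t\ne1$. If two Ising models satisfy $\mathbb P'(Y\subseteq T)=\mathbb P(Y\subseteq T)^t$ for all $T$, then they have the same graph, and its components are cliques.*

**Proof:** Dividing by the case $T=\emptyset$ gives $Z'=Z^t$. A pair $rs$ is a non-edge exactly when $Z(\{r,s\})=Z(\{r\})Z(\{s\})$, so the graphs agree.

If $T$ consists of pairwise non-adjacent neighbors of $r$, then

$$\frac{Z(T\cup\{r\})}{Z(T)}=1+z_r\prod_{i\in T}b_i,\qquad b_i=\frac{1+w_{ri}z_i}{1+z_i}\ne1. \tag{4}$$

In a component that is not a clique, some vertex has two non-adjacent neighbors. Applying (4) to both models shows that $\psi(\xi)=\log((1+e^\xi)^t-1)$ has a vanishing second difference with two nonzero steps. However,

$$\psi'(\xi)=\frac{t\rho}{1-(1-\rho)^t},\qquad \rho=\frac{e^\xi}{1+e^\xi}.$$

This is strictly monotone, because $1-(1-\rho)^t$ vanishes at $0$ and is strictly convex or strictly concave. So no such difference vanishes. ■

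For example, if days are independent draws from one Ising model on a connected, incomplete graph, then Friday merged with its weekend follows no Ising model.

## 3 Representation by Messages

### 3.1 Outline of Approach

Forsström, Gantert and Steif [5] call laws of the form (2) *Poisson representable*. They show that positively associated stationary binary Markov chains are representable. They also show that the zero-field Ising model on $\mathbb Z^n$, $n\ge2$, is not representable at weak coupling. Bethuelsen and Forsström [6] obtain negative results at low temperature. Forsström [7] studies tree-indexed chains, with positive results for finite trees and for a special family of infinite trees. I know of no earlier sufficient condition that is uniform over graphs of bounded degree.

Uniformity is the difficulty. For one fixed ferromagnet, the leading term of the Mayer expansion shows that each coefficient of $\log Z$ is nonnegative at sufficiently small activities. That argument gives no common range of activities as the groups $A$ grow.

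I use Weitz's telescoping recursion for odds [8], but run it on set functions under the order $\preceq$. The new ingredient is the invariant $f^2\preceq yf$. It controls every higher power of $f$, because it can be multiplied by $f$.

**Lemma 2 (Alternating series)** *Suppose $f\succeq0$ and $f^2\preceq yf$, where $y>0$. Then $0\le f\le y$ pointwise. If $c_k\ge yc_{k+1}\ge0$ for all $k\geq 1$ and the series converges pointwise, then*

$$\sum_{k\ge1}(-1)^{k-1}c_kf^k\succeq(c_1-yc_2)f\succeq0.$$

**Proof:** The order $\preceq$ implies pointwise inequality, which gives the first claim. Since $f^{k+1}\preceq yf^k$, we have $c_kf^k-c_{k+1}f^{k+1}\succeq(c_k-yc_{k+1})f^k$. Sum this over odd $k$. ■

### 3.2 An Edge Criterion

**Lemma 3 (Edge criterion)** *Consider a ferromagnetic model. Choose numbers $u_e>0$ with $v_eu_e^2\le1$, and put $m_e=\max(w_e,\,2+v_eu_e)$. Suppose that*

$$z_r\prod_{f\ni r,\ f\ne e}m_f\le\frac{u_e}{1+u_e}\qquad\text{for every edge $e$ and endpoint $r$ of $e$.} \tag{5}$$

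*Then the model is divisible, and $\nu(A)>0$ exactly when $A$ is connected in $G$.*

**Proof:** To *cut* an edge $f$ means to delete it and multiply the activity of each endpoint by either $1$ or $w_f$. Cutting preserves (5), since $1\le w_f\le m_f$.

All probabilities below are conditioned on $Y\subseteq T$ and viewed as functions of $T$. For $e=rs$, the *cavity probability* of $r$ at $e$ is the probability that $r$ is active in the model with $e$ deleted.

*Step 1: cavity probabilities.* I show by induction on the number of edges that this probability $\rho$ satisfies

$$\rho\succeq0,\qquad\rho^2\preceq u_e\rho, \tag{6}$$

and that $\widehat\rho(A)>0$ whenever $A$ contains $r$ and is connected in $G-e$.

Let $f_i=rs_i$, $1\le i\le d$, be the other edges at $r$, where $d=0$ is allowed. Let $M_i$ be the model on $V\setminus\{r\}$ in which the activity of $s_j$ is multiplied by $w_{f_j}$ for each $j\le i$. Let $Z_i$ be its partition function. The odds $R=\rho/(1-\rho)$ are

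$$R=z_r\chi_r\frac{Z_d}{Z_0}=z_r\chi_r\prod_{i=1}^dg_i,\qquad g_i=\frac{Z_i}{Z_{i-1}}=1+v_{f_i}\rho_i, \tag{7}$$

where $\rho_i$ is the probability that $s_i$ is active in $M_{i-1}$.

Now $\rho_i$ is the cavity probability of $s_i$ at $f_i$ in a model obtained by cutting $e$ and every $f_j$ with $j\ne i$. That model has fewer edges, so the induction hypothesis applies. Dropping subscripts,

$$(2+vu)g-g^2=1+vu+v^2(u\rho-\rho^2)\succeq0.$$

Thus $g_i^2\preceq m_{f_i}g_i$. Multiplying these inequalities, and using $\chi_r^2=\chi_r$ and (5), gives

$$R\succeq0,\qquad R^2\preceq yR,\qquad y=\frac{u_e}{1+u_e}<1.$$

Lemma 2 applies to both of the series

$$\rho=\sum_{k\ge1}(-1)^{k-1}R^k,\qquad u_e\rho-\rho^2=\sum_{k\ge1}(-1)^{k-1}(u_e+k-1)R^k,$$

since $(u_e+k-1)/(u_e+k)\ge y$. This proves (6), and also $\rho\succeq(1-y)R$.

For strict positivity, choose one neighbor $s_i$ in each component of $A\setminus\{r\}$. The term $z_r\chi_r\prod v_{f_i}\rho_i$ of (7), taken over the chosen indices, has a positive coefficient at $A$ by induction.

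*Step 2: deleting an edge.* With the same notation,

$$\frac{Z_G}{Z_{G-e}}=1+Q,\qquad Q=v_e\rho\rho',$$

where $\rho'$ is the probability that $s$ is active in $M_d$. Indeed, $\rho\rho'$ is the probability that $r$ and $s$ are both active in $G-e$.

The function $\rho'$ is the cavity probability of $s$ at $e$ after $f_1,\dots,f_d$ are cut, so it also satisfies (6). Hence $Q\succeq0$ and $Q^2\preceq v_eu_e^2Q\preceq Q$. By Lemma 2,

$$\log Z_G-\log Z_{G-e}=\log(1+Q)\succeq Q/2\succeq 0.$$

Deleting the edges one at a time leaves $\sum_r\log(1+z_r)\chi_r\succeq0$. Therefore $\log Z\succeq0$.

*Step 3: the support.* Singletons have rate $\log(1+z_r)>0$. If $A$ is connected and $|A|\ge2$, take $e$ in a spanning tree of $A$. The functions $\rho$ and $\rho'$ have positive coefficients on the two sides of $e$ in that tree, so $\nu(A)\ge\widehat Q(A)/2>0$. If $A$ is disconnected, then on subsets of $A$ the function $\log Z$ is a sum of functions of two proper parts. Hence $\nu(A)=0$. ■

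**Theorem 1 (Rare activity comes from messages)** *Suppose that*

$$q_r\le\tfrac43\,2^{-d_r}\qquad\text{for every }r. \tag{8}$$

*Then the model is divisible if and only if it is ferromagnetic. In that case the message rates are positive exactly on the connected sets, and*

$$\sum_{A\ni r}(3/2)^{|A|}\nu(A)\le\tfrac32q_r\qquad\text{for every }r. \tag{9}$$

**Proof:** Necessity follows from (3). For sufficiency, take $u_e=2/(3w_e-2)$. Then $u_e\le2$, so $m_e\le2w_e$. Also

$$v_eu_e^2=\frac{4v_e}{(1+3v_e)^2}\le\frac13,\qquad z_r\prod_{f\ni r,\ f\ne e}m_f\le\frac{2^{d_r}q_r}{2w_e}\le\frac2{3w_e}=\frac{u_e}{1+u_e}.$$

So Lemma 3 applies.

For (9), put $\|f\|=\sum_A(3/2)^{|A|}\widehat f(A)$. This is monotone and submultiplicative on functions $f\succeq0$. The odds $R_r$ of $r$ in the full model factor as in (7), now over all edges at $r$. In particular, $R_r\succeq 0$.

I claim that $\|R_r\|\le\frac32q_r$, by induction on $|V|$. Passing to $M_{i-1}$ increases no degree and no $q_s$, and (8) gives $q_{s_i}\le2/3$. The odds $R_i$ corresponding to $\rho_i$ satisfy $R_i-\rho_i=R_i\rho_i\succeq0$. Hence $\|\rho_i\|\le\|R_i\|\le1$, so $\|g_i\|\le w_{f_i}$, and the claim follows from (7).

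Finally, $F=\log(1+R_r)$ equals $\sum_{r\in A\subseteq T}\nu(A)$, and $F\preceq e^F-1=R_r$. This gives (9). ■

For five neighbors, the bound used in the simulations of [1], condition (8) allows conditional activity probabilities up to 4%. Inequality (9) says that large messages are exponentially rare.

### 3.3 Derived Results

**Corollary 1 (Infinite graphs)** *Consider a ferromagnetic model satisfying (8) on a countable, locally finite graph. Its infinite-volume law with inactive boundary conditions is Poisson representable by finite connected sets. On $\mathbb Z^2$, with coupling $\beta>0$ and field $h$, this holds whenever $h\le-4\beta-\frac12\log12$.*

**Proof:** The rate $\nu(A)$ depends only on the activities and edge weights inside $A$. The law in a finite volume $\Lambda$ is therefore the union of those messages of one fixed stream that lie inside $\Lambda$. Let $\Lambda$ increase. On $\mathbb Z^2$ we have $q_r=e^{2h+8\beta}$, and (8) reads $q_r\le1/12$. ■

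For ferromagnets, joint cumulants of order two are nonnegative [9], and so are those of order three when the fields are nonpositive [10]. In zero field, the even cumulants alternate in sign [11]. At low activity, the first pattern continues through all orders.

**Corollary 2 (Cumulants of every order)** *If the model is ferromagnetic and $q_r\le\frac23 2^{-d_r}$ for every $r$, then the joint cumulant of any two or more distinct spins is nonnegative.*

**Proof:** Replace each $\chi_r$ by a variable $\lambda_r\in[0,1]$, so that the activities are $\lambda_rz_r$. Let $f\succeq0$ now mean that $f$ is smooth and $\partial_Sf\ge0$ for every $S\subseteq V$, where $\partial_S=\prod_{r\in S}\partial/\partial\lambda_r$. The Leibniz rule gives closure under products.

Repeat the proof of (6) and Step 2 with $u_e=2/(3w_e-2)$. The identity $\chi_r^2=\chi_r$ becomes $\lambda_r^2\preceq2\lambda_r$, and the stronger hypothesis pays for this factor of 2. The series can be differentiated termwise because $R\le2/3$ and $Q\le1/3$. The edgeless model gives $\sum_r\log(1+z_r\lambda_r)\succeq0$.

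Thus $\partial_S\log Z\ge0$. For $|S|\ge2$, its value at $\lambda=1$ is $2^{-|S|}$ times the joint cumulant of $(x_r)_{r\in S}$. ■

## 4 Limits of the Representation

### 4.1 Problem Formulation

Let $z_c(\Delta,w)$ be the supremum of those $z$ for which every ferromagnetic model with degrees at most $\Delta$, weights $w_e\le w$ and activities $z_r\le z$ is divisible. Put $D=\Delta-1$, $v=w-1$, and

$$z_*(\Delta,w)=\max_{u>0}\frac{u}{(1+u)(2+vu)^D}.$$

I show that $z_*$ is asymptotically the critical activity. The counterexamples are trees on which the recursion of Lemma 3 has no fixed point. The same mechanism determines Shearer's threshold for the local lemma [12], [13].

### 4.2 The Critical Activity

**Theorem 2 (Sharp threshold)** *For $\Delta\ge3$ and $1<w\le2$,*

$$z_*(\Delta,w)\le z_c(\Delta,w)\le(1+o(1))\,z_*(\Delta,w),$$

*where $o(1)\to0$ as $\Delta\to\infty$, uniformly in $w$. Consequently:*

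*(a) Theorem 1 is false if $4/3$ is replaced by any larger constant, even for trees.*

*(b) For fixed $w\in(1,2]$, we have $z_c(\Delta,w)\sim\dfrac{4}{e(w-1)\Delta}\,2^{-\Delta}$.*

**Proof:** *Lower bound.* The maximizer $u$ satisfies $2+vu=Dvu(1+u)$, so $vu^2\le2/D\le1$. Take $u_e=u$ on all edges. Since $w_e\le2$, we have $m_e\le2+vu$, and Lemma 3 applies whenever all $z_r\le z_*$.

*Upper bound.* Fix $\varepsilon\in(0,1)$ and let $z=(1+\varepsilon)z_*$. For $D$ large in terms of $\varepsilon$ alone, I construct a non-divisible tree with weights $w$ and activities at most $z$.

Put $\phi(u)=z(2+vu)^D$ and $U=\min(1+2/\varepsilon,\,1/v)\geq 1$. Then

$$\phi(u)\ge(1+\varepsilon)\frac u{1+u}\quad\text{for all }u>0,\qquad\phi(U)\ge1+\frac\varepsilon2. \tag{10}$$

The first inequality is the definition of $z_*$, and it implies the second when $U=1+2/\varepsilon$. When $U=1/v$, taking $u=1/D$ gives $z_*\ge2^{-D}/(2D+2)$, so $\phi(U)=z3^D\ge2$.

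For a rooted tree, let $L(f)$ be the coefficient of $f$ at the whole vertex set. Let $\rho(T)$ be the probability that the root is active given $Y\subseteq T$. Say that the tree has *type* $u>0$ if

$$L(\rho)>0,\qquad L(\rho^2)=uL(\rho),\qquad|L(\rho^j)|\le u^{j-1}L(\rho)\quad(j\ge3).$$

A single vertex of activity $a\le\min(z,2^{-D})$ has type $a/(1+a)\le U$.

Given a tree of type $u\le U$, join $D$ copies of it to a new root of activity $a$. Write $y=a(2+vu)^D$, and use only values $y\le2$. Then $a\le2^{1-D}$. By (7) and induction, all root odds in the construction are at most $2^{2-D}$ pointwise, so the power series below converge.

Let $g=1+v\rho$ and $\xi=vu\le1$. The binomial theorem gives

$$\frac{|L(g^k)|}{L(g)}\le\sigma_k:=\frac{(1+\xi)^k-1}{\xi},\qquad \frac{L(g^2)}{L(g)}=\sigma_2=2+\xi.$$

For $k\ge2$, we have $\sigma_{k+1}/\sigma_k=1+\xi+1/\sigma_k\le\frac56(2+\xi)$.

Use primes for the new tree, and let $R'$ be its root odds. The copies have disjoint vertex sets, so $L'(R'^k)=a^kL(g^k)^D$. In particular $L'(R')>0$. With $\delta=(5/6)^D$, the ratios $\mu_k=L'(R'^k)/L'(R')$ satisfy

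$$\mu_1=1,\qquad\mu_2=y,\qquad|\mu_k|\le y^{k-1}\delta^{k-2}\quad(k\ge3).$$

Expanding $\rho'^j=\sum_{k\ge j}(-1)^{k-j}\binom{k-1}{j-1}R'^k$ gives

$$\frac{L'(\rho')}{L'(R')}=1-y+O(\delta),\qquad\frac{L'(\rho'^2)}{L'(R')}=y\,(1+O(\delta)),\qquad\frac{|L'(\rho'^j)|}{L'(R')}\le\frac{y^{j-1}\delta^{j-2}}{(1-\delta y)^j}\quad(j\ge3). \tag{11}$$

Suppose $y\le2U/(1+2U)$, which is bounded away from 1 in terms of $\varepsilon$. By (11), the new tree has type

$$u'=(1+O_\varepsilon(\delta))\frac y{1-y}.$$

Indeed, $u'\ge y/2$, so for $j\ge3$ the ratio $|L'(\rho'^j)|/(u'^{\,j-1}L'(\rho'))$ is at most $C_\varepsilon4^j\delta^{j-2}\le1$.

The constraint $a\le z$ allows any $y\le\phi(u)$. At $y=\min(\phi(u),2U/(1+2U))$, inequality (10) gives

$$\frac y{1-y}\ge\min\big((1+\varepsilon)u,\,2U\big).$$

The type $u'$ is continuous in $y$ and tends to 0 with $y$. So some admissible $a$ gives $u'=\min((1+\varepsilon/2)u,U)$. After finitely many steps we have a tree of type $U$.

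Take one more step with $y=1+\varepsilon/2$, which (10) permits. Now (11) gives $L'(\rho')<0$. Attach a single vertex of small activity $\eta$ to the root. The coefficient of $\log Z$ at the whole vertex set is

$$\eta vL'(\rho')+O(\eta^2)<0.$$

This tree has maximum degree $\Delta$ and is not divisible.

*Consequences.* For (a), take $v=1/(3D)$. Every vertex of the counterexample satisfies $2^{d_r}q_r\le(1+\varepsilon)z_*(2w)^\Delta$, and

$$z_*(2w)^\Delta=2w^{D+1}\max_{u>0}\frac u{1+u}\Big(1+\frac u{6D}\Big)^{-D}\longrightarrow2e^{1/3}\max_{u>0}\frac{ue^{-u/6}}{1+u}=\frac43.$$

The last maximum is attained at $u=2$. For (b), the equation for the maximizer gives $u\sim2/(vD)$, and hence $z_*\sim2^{1-D}/(evD)$. ■

### 4.3 Hubs

Theorem 2 concerns the worst model of a given degree. The scale $2^{-d}$ is also forced in each individual model. Stars were already used as obstructions in [5], [7]. The next bound allows arbitrary unequal couplings and activities.

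**Theorem 3 (Hubs have small baseline activity)** *For every $\varepsilon\in(0,1)$ there is a $d_0$ with the following property. If a model is divisible and $r$ has $d\ge d_0$ pairwise non-adjacent neighbors, then $z_r\le2^{-(1-\varepsilon)d}$.*

**Proof:** Write $z=z_r$. On subsets of these neighbors, put $R(T)=z\prod_{i\in T}b_i$ and $F=\log(1+R)$, with $b_i>1$ as in (4). Then $\widehat F(A)=\nu(A\cup\{r\})$, so $F\succeq0$.

Let $\ell(\xi)=\log(1+e^\xi)$. Split the neighbors into three nonempty groups, and let $h_1,h_2,h_3$ be their sums of $\log b_i$. The third difference of $\ell$ at $\log z$ with these steps is nonnegative, since it is the sum of $\widehat F(A)$ over sets meeting all three groups.

The function $\ell''$ is even and strictly decreasing in $|\xi|$, and convolution with a centered interval preserves both properties. So this third difference is nonnegative only if $\log z+\frac12(h_1+h_2+h_3)\le0$. That is,

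$$z^2\prod_ib_i\le1. \tag{12}$$

Suppose there are counterexamples with $d\to\infty$. By (12), we may assume that $z\to z_\infty\in[0,1]$.

*Case $z_\infty>0$.* By (12), for each fixed $k$ the $k$ smallest values of $\log b_i$ tend to 0. For the corresponding set $A$,

$$0\le\frac{\widehat F(A)}{\prod_{i\in A}\log b_i}\longrightarrow\ell^{(k)}(\log z_\infty).$$

So the Taylor series of $\ell$ at $\log z_\infty$ has nonnegative coefficients. Its radius of convergence is finite. By Pringsheim's theorem, such a series is singular at the positive real point of its circle of convergence. But $\ell$ is analytic on $\mathbb R$, a contradiction.

*Case $z_\infty=0$.* Since $z>2^{-(1-\varepsilon)d}$, inequality (12) shows that at most $\varepsilon d/2$ neighbors have $b_i>K:=2^{4/\varepsilon}$. Discard them, and put $y_A=z\prod_{i\in A}(1+b_i)$. For the set of all remaining neighbors this is at least $2^{\varepsilon d/2}$. Hence some subset $T$ has $4\le y_T\le4(1+K)$, and $|T|\to\infty$.

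We have $\widehat{R^k}(A)=z^k\prod_{i\in A}(b_i^k-1)\le y_A^{k-1}\widehat R(A)$, with equality for $k=2$. The series for the logarithm therefore gives

$$\widehat F(A)\ge(1-y_A)\widehat R(A)\qquad\text{whenever }y_A\le\tfrac12.$$

Choose a pair $(A,B)$ with $A\cup B=T$, with probability proportional to $\widehat R(A)\widehat R(B)$. Each $i\in T$ is missing from $A$ independently with probability $1/(1+b_i)\ge1/(1+K)$. Thus $y_A\le y_T2^{-|T\setminus A|}\to0$ in probability, and the same holds for $y_B$. As all coefficients of $F$ are nonnegative,

$$\widehat{F^2}(T)\ge(1-o(1))\widehat{R^2}(T)\ge(4-o(1))\widehat R(T).$$

This contradicts $R=e^F-1\succeq F^2/2$. ■

## 5 Conclusions and Future Work

A ferromagnetic Ising model whose conditional odds are at most $\frac432^{-d_r}$ is exactly the activity record of independent messages among connected groups. In this range, no amount of co-occurrence data at a single window length can distinguish mutual influence from shared messages. The constant is optimal. On triangle-free graphs, any such representation forces baseline odds of at most $2^{-(1-o(1))d_r}$.

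Two questions remain. First, Theorem 1 allows couplings of any strength, but Theorem 2 locates the threshold at a fixed coupling only for $w\le2$. Beyond that value the term $w_e$ in $m_e$ can dominate, and I do not know whether this loss is real. Second, the counterexamples rule out division into $k$ pieces only for large $k$. The threshold for a fixed number of pieces, such as a morning and an afternoon, is not determined here.
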